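\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}} \newcommand{\cL}{\mathcal{L}} \newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}} \newcommand{\cV}{\mathcal{V}} \newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}} \newcommand{\cY}{\mathcal{Y}} \newcommand{\cZ}{\mathcal{Z}}
\newcommand{\BA}{\mathbf{A}} \newcommand{\BB}{\mathbf{B}} \newcommand{\BC}{\mathbf{C}}
\newcommand{\BE}{\mathbf{E}} \newcommand{\BF}{\mathbf{F}} \newcommand{\BG}{\mathbf{G}}
\newcommand{\BK}{\mathbf{K}} \newcommand{\BM}{\mathbf{M}} \newcommand{\BS}{\mathbf{S}}
\newcommand{\bc}{\mathbf{c}} \newcommand{\bd}{\mathbf{d}} \newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}} \newcommand{\bg}{\mathbf{g}} \newcommand{\bh}{\mathbf{h}}
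\newcommand{\bk}{\mathbf{k}} \newcommand{\bp}{\mathbf{p}} \newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}} \newcommand{\bv}{\mathbf{v}} \newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}} \newcommand{\by}{\mathbf{y}} \newcommand{\bz}{\mathbf{z}}
\newcommand{\blambda}{\boldsymbol{\lambda}} \newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\gbar}{\overline{\bg}} \newcommand{\zbar}{\overline{\bz}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\Large\bf A Short Proof of the Differentiability of Optimal Control Extremals
with Respect to Component Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the sensitivity theorem of Cangelosi and Heinkenschloss for optimal control problems without control, path, or terminal constraints. Under smoothness and second-order conditions, the solution of the optimality system is locally unique and continuously Fr\'echet differentiable with respect to a state/control-dependent component function, and its derivative solves a linear quadratic control problem. The hypotheses of the Implicit Function Theorem are verified by a mean value estimate, an integration by parts, and a dimension count, without leaving $L^\infty$. The same integration by parts gives the adjoint formula for a smooth quantity of interest. Some coefficient formulas in the original statement are corrected, and an example shows that a correction is necessary.
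\end{abstract}

\section{Introduction}\label{sec:intro}

We give an elementary proof of the main theorem of Cangelosi and Heinkenschloss \cite[Thm.~2.17]{CH25a}. It concerns an optimal control problem (OCP) whose data contain a component function, such as a constitutive law, that is evaluated along the unknown trajectory. Under smoothness and second-order conditions, an extremal, that is, a solution of the first-order optimality system, is a continuously differentiable function of this component. The theorem underlies the surrogate refinement method of \cite{CH25b}.

The proof in \cite{CH25a} applies the Implicit Function Theorem to the optimality system. We keep that formulation and its function spaces. There, differentiability of the system is checked term by term, using an extension of a theorem on composite Nemytskii operators from \cite{CH24}. To invert the linearization, a linear quadratic OCP (LQOCP) is solved in $L^2$ by the direct method, a costate is attached to the minimizer, and the result is then shown to be essentially bounded. Such use of two norms is customary; see, e.g., \cite{DH93}. The other established approach to parametric sensitivity is shooting \cite{MP94}, \cite{MM96}, \cite{Bon13}. It eliminates the control from the nonlinear system, differentiates the resulting flow, and relates the shooting matrix to a second-order condition. In \cite{MM96} this relation involves a Riccati equation, which is also the tool used in \cite{FZ26} to analyze Newton's method in $L^\infty$.

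Our proof has three steps.
\begin{enumerate}
\item Apart from the terminal cost, the whole nonlinear part of the optimality system is the evaluation map $(\bw,\bh)\mapsto\bh(\cdot,\bw(\cdot))$ applied twice. The mean value theorem shows that this map is continuously differentiable.
\item One integration by parts shows that the linearized system is injective. The same identity gives the LQOCP characterization of the derivative and the adjoint formula for a quantity of interest (QoI).
\item The linearized system reduces to a square linear system in finite dimensions, so it is also surjective.
\end{enumerate}
No weak compactness, multiplier rule, regularity argument, nonlinear flow, or Riccati equation is needed, and the data need only be measurable in time.

The individual tools are classical. The first is a Carath\'eodory version of the differentiability of the composition map \cite{Irw72}. It occurs in \cite{CH25a} as a special case of the composite Nemytskii theorem, whereas here it is proved directly and replaces that theorem. The second and third are Green's formula and the alternative for linear boundary value problems; see, e.g., \cite[Ch.~XI--XII]{Har64}. The idea of deducing injectivity from the second variation and then counting dimensions comes from the shooting literature \cite{Bon13}, \cite{ABM13}. We apply it to the linearized system only. The contribution is the reduction of the theorem to these three steps.

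Let $I=(t_0,t_f)$ be a bounded interval, let $x_0\in\real^{n_x}$, and write $y=(x,u,p)\in\real^{n_y}:=\real^{n_x}\times\real^{n_u}\times\real^{n_p}$ for state, control, and parameter. The OCP is
\begin{subequations}\label{eq:OCP}
\begin{align}
\min_{\by=(\bx,\bu,\bp)}\quad&\varphi\big(\bx(t_f),\bp\big)+\int_I l\big(t,\by(t),\bg(t,\by(t))\big)\,dt\\
\text{s.t.}\quad&\bx'(t)=\bff\big(t,\by(t),\bg(t,\by(t))\big)\quad\text{for almost all (a.a.) }t\in I,\qquad\bx(t_0)=x_0,
\end{align}
\end{subequations}
where $\bp$ is constant in time and $\bg:I\times\real^{n_y}\to\real^{n_g}$ is the component function.

One correction to the original statement is needed. The coefficients in \cite[(2.14)]{CH25a} are meant to be the derivatives of the optimality system, but the printed formulas miss some chain-rule terms. With the printed coefficients the theorem is false. We prove it with the actual derivatives, which are listed in \eqref{eq:coeff} and compared with the printed ones in Remark~\ref{rk:coeff}. After this correction, the hypotheses of \cite{CH25a} imply ours, and the conclusions are the same.

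Section~\ref{sec:sens} contains the proof of the main result, Theorem~\ref{thm:main}, and its application to a QoI. Section~\ref{sec:example} shows that the correction cannot be avoided.

{\bf Notation.}
Euclidean and induced norms are written $|\cdot|$, and $\|\cdot\|_\infty$ is the norm of $L^\infty=L^\infty(I)$. We abbreviate $W^{1,\infty}=W^{1,\infty}(I)$, and $C^1$ means continuously Fr\'echet differentiable. Variables used as subscripts indicate derivatives. Variables used as superscripts select blocks of vectors and matrices, as in $\bk=(\bk^x,\bk^u,\bk^p)$ or $\BM^{uu}$. Equations between functions on $I$ hold almost everywhere.

\section{Sensitivity Analysis}\label{sec:sens}

Section~\ref{sec:setting} writes the optimality system as an operator equation, and Section~\ref{sec:eval} treats the evaluation map. The main theorem is proved in Section~\ref{sec:solution} and applied to a QoI in Section~\ref{sec:qoi}.

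Beyond calculus, we use two textbook results. The first is that a linear system $\bw'=\mathbf{P}\bw+\br$, where $\mathbf{P}$ and $\br$ have entries in $L^\infty$, has exactly one $W^{1,\infty}$ solution with a prescribed value at a given point of $\overline I$ \cite[Sec.~1]{Fil88}. The second is the following; see \cite[Sec.~15]{Dei85} or \cite[Thm.~4.E]{Zei95}.

\begin{theorem}[Implicit Function Theorem]\label{thm:IFT}
Let $\cZ,\cG,\cV$ be Banach spaces and let $\bpsi:\cZ\times\cG\to\cV$ be $C^1$. Suppose that $\bpsi(\zbar,\gbar)=0$ and that $\bpsi_\bz(\zbar,\gbar)$ is bijective. For every sufficiently small open neighborhood $\cN(\zbar)$ there is an open neighborhood $\cN(\gbar)$ such that $\bpsi(\cdot,\bg)$ has exactly one zero $\bz(\bg)$ in $\cN(\zbar)$ for each $\bg\in\cN(\gbar)$. The map $\bg\mapsto\bz(\bg)$ is $C^1$, and $\bpsi_\bz(\zbar,\gbar)\,\bz_\bg(\gbar)=-\bpsi_\bg(\zbar,\gbar)$.
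\end{theorem}

\subsection{Problem Setting}\label{sec:setting}

The spaces are those of \cite{CH25a}. The Banach space $\cG^s$ consists of the functions $\bg:I\times\real^{n_y}\to\real^{n_g}$ that are measurable in $t$, are of class $C^s$ in $y$ for a.a.\ $t$, and have finite norm
\[
\|\bg\|_{\cG^s}:=\sum_{j=0}^s\esssup_{t\in I}\,\sup_{y\in\real^{n_y}}|\partial_y^j\bg(t,y)|.
\]
Functions that agree outside a null set of times are identified. The unknowns $\by=(\bx,\bu,\bp)$ and $\bz=(\by,\blambda)$, where $\blambda$ is the costate, and the residuals belong to
\begin{gather*}
\cY:=(W^{1,\infty})^{n_x}\times(L^\infty)^{n_u}\times\real^{n_p},\qquad
\cZ:=\cY\times(W^{1,\infty})^{n_x},\\
\cV:=(L^\infty)^{n_x}\times\real^{n_x}\times(L^\infty)^{n_x}\times\real^{n_x}\times(L^\infty)^{n_u}\times\real^{n_p},
\end{gather*}
respectively. The next assumption follows from the hypotheses of \cite[Lem.~2.13]{CH25a}.

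\begin{assumption}\label{as:smooth}
The function $\varphi$ is $C^2$. The functions $\bff(t,y,g)$ and $l(t,y,g)$ are measurable in $t$ and, for a.a.\ $t$, of class $C^2$ in $(y,g)$. On every ball in $(y,g)$, their derivatives of orders $0,1,2$ are bounded and Lipschitz continuous, uniformly for a.a.\ $t$.
\end{assumption}

For $z=(y,\lambda)$ define the Hamiltonian, before and after substitution of $\bg$, by
\[
H(t,z,g):=l(t,y,g)+\lambda^T\bff(t,y,g),\qquad\widehat H(t,z;\bg):=H\big(t,z,\bg(t,y)\big).
\]
With $\BG=\BG(\bz,\bg):=\nabla_z\widehat H(\cdot,\bz(\cdot);\bg)$, the operator $\bpsi:\cZ\times\cG^3\to\cV$ of \cite[(2.11)]{CH25a} is
\begin{equation}\label{eq:psi}
\bpsi(\bz,\bg):=\begin{pmatrix}
\BG^\lambda-\bx'\\
x_0-\bx(t_0)\\
\blambda'+\BG^x\\
\nabla_x\varphi(\bx(t_f),\bp)-\blambda(t_f)\\
\BG^u\\
\nabla_p\varphi(\bx(t_f),\bp)+\int_I\BG^p\,dt
\end{pmatrix}.
\end{equation}
The extremals of \eqref{eq:OCP} are the zeros of $\bpsi(\cdot,\bg)$.

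\subsection{Fr\'echet Differentiability of the Evaluation Map}\label{sec:eval}

Let $W\subset\real^m$ and $\cW\subset(L^\infty)^m$ be the open balls of radius $R$ about zero. Let $\cX$ be the normed space of functions $\bh:I\times W\to\real^n$ that are measurable in $t$, are $C^1$ in $w$ for a.a.\ $t$, and satisfy
\begin{gather*}
\|\bh\|_\cX:=\esssup_{t\in I}\,\sup_{w\in W}\big(|\bh(t,w)|+|\bh_w(t,w)|\big)<\infty,\\
\omega(\bh,\rho):=\esssup_{t\in I}\,\sup_{|w_1-w_2|\le\rho}|\bh_w(t,w_1)-\bh_w(t,w_2)|\to0\quad\text{as }\rho\to0.
\end{gather*}

\begin{lemma}\label{lem:eval}
The map $\BE:\cW\times\cX\to(L^\infty)^n$ given by $\BE(\bw,\bh):=\bh(\cdot,\bw(\cdot))$ is $C^1$, with
\begin{equation}\label{eq:dE}
\BE'(\bw,\bh)(\delta\bw,\delta\bh)=\bh_w(\cdot,\bw)\,\delta\bw+\delta\bh(\cdot,\bw).
\end{equation}
\end{lemma}

\begin{proof}
The compositions are measurable because the outer functions are measurable in $t$ and continuous in $w$. Let $D(\bw,\bh)$ be the bounded linear operator defined by the right side of \eqref{eq:dE}. For a.a.\ $t$, the remainder $\BE(\bw+\delta\bw,\bh+\delta\bh)-\BE(\bw,\bh)-D(\bw,\bh)(\delta\bw,\delta\bh)$ equals
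\[
\int_0^1\big[\bh_w(t,\bw+s\,\delta\bw)-\bh_w(t,\bw)+\delta\bh_w(t,\bw+s\,\delta\bw)\big]\,\delta\bw\,ds,
\]
with $\bw$ and $\delta\bw$ evaluated at $t$. Its norm is at most $\big(\omega(\bh,\|\delta\bw\|_\infty)+\|\delta\bh\|_\cX\big)\|\delta\bw\|_\infty$, so $\BE'=D$. If $\|\delta\bw\|_\infty\le1$ and $\|\delta\bh\|_\cX\le1$, then $\delta\bh(t,\cdot)$ has Lipschitz constant at most $1$, and
\[
\big\|\big(D(\bw_1,\bh_1)-D(\bw,\bh)\big)(\delta\bw,\delta\bh)\big\|_\infty
\le\|\bh_1-\bh\|_\cX+\omega(\bh,\|\bw_1-\bw\|_\infty)+\|\bw_1-\bw\|_\infty.
\]
Hence $D$ is continuous in the operator norm.
\end{proof}

\subsection{Fr\'echet Differentiability of the Extremal}\label{sec:solution}

Fix $\zbar=(\overline\by,\overline\blambda)\in\cZ$ and $\gbar\in\cG^3$. When arguments are omitted, $\gbar$, a perturbation $\delta\bg$, and their derivatives are evaluated at $(t,\overline\by(t))$, and derivatives of $\bff,l,H$ are evaluated at $z=\zbar(t)$, $g=\gbar(t,\overline\by(t))$. Define
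\begin{equation}\label{eq:coeff}
\begin{aligned}
\BF&=(\BA\ \ \BB\ \ \BC):=\bff_y+\bff_g\gbar_y,\qquad
\bd:=\nabla_gH=\nabla_gl+\bff_g^T\overline\blambda,\\
\BS&:=\nabla^2_{yg}H+\gbar_y^T\nabla^2_{gg}H,\qquad
N:=\nabla^2\varphi\big(\overline\bx(t_f),\overline\bp\big),\\
\BM&:=\nabla^2_{yy}\widehat H(\cdot,\zbar;\gbar)
=\nabla^2_{yy}H+\gbar_y^T\nabla^2_{gy}H+\BS\,\gbar_y+\sum_{i=1}^{n_g}\bd_i\nabla^2_{yy}\gbar_i.
\end{aligned}
\end{equation}
These coefficients are essentially bounded under Assumption~\ref{as:smooth}. For $\bz\in\cZ$ and $\delta\bg\in\cG^3$ put
\[
\bk:=\BM\by+\BF^T\blambda,\qquad
\kappa:=N\binom{\bx(t_f)}{\bp},\qquad
\bc:=\BS\,\delta\bg+\delta\bg_y^T\bd,
\]
and
\begin{equation}\label{eq:L}
\cL\bz:=\begin{pmatrix}
\BF\by-\bx'\\ -\bx(t_0)\\ \blambda'+\bk^x\\ \kappa^x-\blambda(t_f)\\ \bk^u\\ \kappa^p+\int_I\bk^p\,dt
\end{pmatrix},\qquad
\bv(\delta\bg):=\begin{pmatrix}
\bff_g\,\delta\bg\\ 0\\ \bc^x\\ 0\\ \bc^u\\ \int_I\bc^p\,dt
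\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:C1}
If Assumption~\ref{as:smooth} holds, then $\bpsi$ is $C^1$ on $\cZ\times\cG^3$, with $\bpsi_\bz(\zbar,\gbar)=\cL$ and $\bpsi_\bg(\zbar,\gbar)\delta\bg=\bv(\delta\bg)$.
\end{lemma}

\begin{proof}
The gradient $\BG$ depends on $\bg$ only through the values $a$ of $\bg$ and $b$ of $\bg_y$. Explicitly,
\begin{equation}\label{eq:factor}
\BG(\bz,\bg)=\BE\Big(\big(\bz,\BE(\by,(\bg,\bg_y))\big),\BK\Big),\qquad
\BK(t,z,a,b):=\begin{pmatrix}\nabla_yH(t,z,a)+b^T\nabla_gH(t,z,a)\\ \bff(t,y,a)\end{pmatrix}.
\end{equation}
For every radius, $\bg\mapsto(\bg,\bg_y)$ is a bounded linear map from $\cG^3$ to the corresponding space $\cX$. The entries of $\BK$ and of its Jacobian are polynomials in $\lambda$, $b$, and the derivatives of $\bff,l$ of order at most two. They are therefore bounded and Lipschitz on balls, uniformly in $t$, so $\BK$ also belongs to its space $\cX$ for every radius. Near a given $(\bz,\bg)$, take the two radii large enough. Lemma~\ref{lem:eval} and the chain rule then show that $\BG$ is $C^1$.

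By \eqref{eq:dE}, the derivative of the inner evaluation at $(\zbar,\gbar)$ is $\delta a=\gbar_y\delta\by+\delta\bg$, $\delta b=\gbar_{yy}\delta\by+\delta\bg_y$. Applying the Jacobian of $\BK$ gives
\begin{align*}
\BG'(\zbar,\gbar)(\delta\bz,\delta\bg)
&=\begin{pmatrix}(\nabla^2_{yy}H+\gbar_y^T\nabla^2_{gy}H)\delta\by+\BF^T\delta\blambda+\BS\,\delta a+\delta b^T\bd\\ \bff_y\delta\by+\bff_g\delta a\end{pmatrix}\\
&=\begin{pmatrix}\BM\delta\by+\BF^T\delta\blambda+\bc\\ \BF\delta\by+\bff_g\delta\bg\end{pmatrix}.
\end{align*}
Finally, \eqref{eq:psi} is a continuous affine function of $\bz$, $\BG$, and $\nabla\varphi(\bx(t_f),\bp)$, and $\nabla\varphi$ is $C^1$.
\end{proof}

\begin{remark}\label{rk:coeff}
The blocks of $\BM$ and $\BS$ correspond to $\overline{\mathbf H}_{xx},\dots,\overline{\mathbf H}_{pp}$ and $\overline{\mathbf H}_{xg},\overline{\mathbf H}_{ug},\overline{\mathbf H}_{pg}$ in \cite[(2.14)]{CH25a}. The formulas printed there omit $\sum_i\bd_i\nabla^2_{yy}\gbar_i$ from $\BM$ and $\nabla_gl$ from $\bd$. They also have $(\nabla^2_{xg}H\,\gbar_u)^T$ in place of $\gbar_x^T\nabla^2_{gu}H$, and similarly in the other off-diagonal blocks of $\BM$.
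\end{remark}

The second variation and the space of linearized feasible directions are
\begin{gather*}
Q(\by_1,\by_2):=\int_I\by_1^T\BM\by_2\,dt+\binom{\bx_1(t_f)}{\bp_1}^{T}N\binom{\bx_2(t_f)}{\bp_2},\\
\cT:=\{\by\in\cY:\ \bx'=\BF\by,\ \bx(t_0)=0\}.
\end{gather*}
The form $Q$ is symmetric because $\BM$ and $N$ are Hessians.

\begin{assumption}\label{as:SSOC}
The following hold at $(\zbar,\gbar)$:
\begin{itemize}
\item[(i)] $Q(\by,\by)>0$ for all $\by\in\cT\setminus\{0\}$;
\item[(ii)] $\BM^{uu}(t)$ is invertible for a.a.\ $t$, and its inverse is essentially bounded.
\end{itemize}
\end{assumption}

Condition (ii) is part (iii) of \cite[Assumption~2.15]{CH25a}. Parts (i) and (ii) of that assumption require $N$ to be positive semidefinite and the integral in $Q$ to be $L^2$-coercive on a space containing $\cT$. Together they imply our condition (i).

To state Green's formula for $\cL$, pair $\bv=(\bv_1,v_2,\bv_3,v_4,\bv_5,v_6)\in\cV$ with $\bz\in\cZ$ by
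\[
\langle\bv,\bz\rangle:=\int_I\big(\bv_1^T\blambda+\bv_3^T\bx+\bv_5^T\bu\big)\,dt+v_2^T\blambda(t_0)+v_4^T\bx(t_f)+v_6^T\bp,
\]
and set
\[
\beta(\by,\blambda):=\int_I\blambda^T(\BF\by-\bx')\,dt-\blambda(t_0)^T\bx(t_0).
\]
Note that $\beta(\by,\cdot)=0$ for $\by\in\cT$. For $\bz_1,\bz_2\in\cZ$, inserting \eqref{eq:L} and then integrating $\bx_2^T\blambda_1'$ by parts gives
\begin{align}
\langle\cL\bz_1,\bz_2\rangle
&=Q(\by_1,\by_2)+\beta(\by_1,\blambda_2)+\int_I\big(\blambda_1^T\BF\by_2+\bx_2^T\blambda_1'\big)\,dt-\blambda_1(t_f)^T\bx_2(t_f)\nonumber\\
&=Q(\by_1,\by_2)+\beta(\by_1,\blambda_2)+\beta(\by_2,\blambda_1).\label{eq:green}
\end{align}

\begin{lemma}\label{lem:bij}
If Assumptions~\ref{as:smooth} and~\ref{as:SSOC} hold, then $\cL:\cZ\to\cV$ is bijective.
\end{lemma}

\begin{proof}
Let $\cL\bz=0$. Rows 1 and 2 say that $\by\in\cT$, so \eqref{eq:green} gives $Q(\by,\by)=\langle\cL\bz,\bz\rangle=0$. Hence $\by=0$. Rows 3 and 4 become $\blambda'=-\BA^T\blambda$, $\blambda(t_f)=0$, so $\blambda=0$. Thus $\cL$ is injective.

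Now consider $\cL\bz=\bv$ for a given $\bv\in\cV$. Row 5 is equivalent to
\[
\bu=(\BM^{uu})^{-1}\big(\bv_5-\BM^{ux}\bx-\BM^{up}\bp-\BB^T\blambda\big).
\]
This turns rows 1 and 3 into a linear ODE for $(\bx,\blambda)$ with $L^\infty$ data. For each value $\zeta\in\real^{2n_x+n_p}$ of $(\bx(t_0),\blambda(t_0),\bp)$, rows 1, 3, and 5 therefore have exactly one solution $\bz^{[\zeta]}\in\cZ$, and it is affine in $\zeta$. Rows 2, 4, and 6 of $\cL\bz^{[\zeta]}$ define an affine map from $\real^{2n_x+n_p}$ to itself. This map is injective because $\cL$ is. It is therefore onto, and takes the value $(v_2,v_4,v_6)$ at some $\zeta$. For that $\zeta$ we have $\cL\bz^{[\zeta]}=\bv$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\zbar\in\cZ$ and $\gbar\in\cG^3$ satisfy $\bpsi(\zbar,\gbar)=0$, and let Assumptions~\ref{as:smooth} and~\ref{as:SSOC} hold, with the coefficients \eqref{eq:coeff}.
\begin{itemize}
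\item[(i)] There are neighborhoods $\cN(\gbar)\subset\cG^3$ and
$\cN(\zbar)=\cN(\overline\bx)\times\cN(\overline\bu)\times\cN(\overline\bp)\times\cN(\overline\blambda)\subset\cZ$
and a unique map $\bz:\cN(\gbar)\to\cN(\zbar)$ such that $\bpsi(\bz(\bg),\bg)=0$ for all $\bg\in\cN(\gbar)$. This map is $C^1$, and $\bz(\gbar)=\zbar$.

\item[(ii)] For every $\delta\bg\in\cG^3$, the derivative $\delta\bz=(\delta\by,\delta\blambda)=\bz_\bg(\gbar)\delta\bg$ is the unique solution in $\cZ$ of
\begin{subequations}\label{eq:sens}
\begin{align}
\delta\bx'&=\BF\delta\by+\bff_g\delta\bg,\qquad\delta\bx(t_0)=0,\label{eq:sens-a}\\
-\delta\blambda'&=(\BM\delta\by+\BF^T\delta\blambda+\bc)^x,\qquad\delta\blambda(t_f)=N^{xx}\delta\bx(t_f)+N^{xp}\delta\bp,\\
0&=(\BM\delta\by+\BF^T\delta\blambda+\bc)^u,\\
0&=N^{px}\delta\bx(t_f)+N^{pp}\delta\bp+\int_I(\BM\delta\by+\BF^T\delta\blambda+\bc)^p\,dt.
\end{align}
\end{subequations}

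\item[(iii)] A point $\delta\by\in\cY$ solves the LQOCP
\begin{equation}\label{eq:LQ}
\min_{\delta\by\in\cY}\ J(\delta\by):=\int_I\bc^T\delta\by\,dt+\tfrac12Q(\delta\by,\delta\by)\qquad\text{s.t. \eqref{eq:sens-a}}
\end{equation}
if and only if \eqref{eq:sens} holds for some $\delta\blambda\in(W^{1,\infty})^{n_x}$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:C1} and~\ref{lem:bij}, Theorem~\ref{thm:IFT} applies, and we take $\cN(\zbar)$ to be a product of small balls. This proves (i) and (ii), since \eqref{eq:sens} is the equation $\cL\delta\bz=-\bv(\delta\bg)$.

Let $\delta\bz=(\delta\by,\delta\blambda)$ be its solution. The feasible set of \eqref{eq:LQ} is $\delta\by+\cT$. For $\by\in\cT$, \eqref{eq:green} gives
\[
Q(\delta\by,\by)=\langle\cL\delta\bz,(\by,0)\rangle=-\int_I\bc^T\by\,dt,
\qquad\text{so}\qquad
J(\delta\by+\by)=J(\delta\by)+\tfrac12Q(\by,\by).
\]
By Assumption~\ref{as:SSOC}(i), $\delta\by$ is the unique minimizer. This proves (iii).
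\end{proof}

\begin{remark}\label{rk:extensions}
The last display remains valid when the control component of $\by$ is only square integrable and the state component lies in $W^{1,2}$. Under the coercivity assumed in \cite{CH25a}, $\delta\by$ is therefore also the unique minimizer in that larger class.

The space $\cG^3$ entered only as a Banach space on which $\bg\mapsto(\bg,\bg_y)\in\cX$ is bounded. Hence Theorem~\ref{thm:main} also holds with $\cG^3$ replaced by the closed subspace of those $\bg\in\cG^2$ for which $\bg_{yy}$ is uniformly continuous in $y$, uniformly for a.a.\ $t$.
\end{remark}

\subsection{Fr\'echet Differentiability of the QoI}\label{sec:qoi}

Let $\bz(\bg)=(\by(\bg),\blambda(\bg))$ be the map of Theorem~\ref{thm:main}, and consider the QoI
\[
\widetilde q(\bg):=q(\by(\bg),\bg),\qquad
q(\by,\bg):=\phi\big(\bx(t_f),\bp\big)+\int_I\ell\big(t,\by(t),\bg(t,\by(t))\big)\,dt.
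\]
The adjoint formula of \cite[Thm.~2.19]{CH25a}, again with the coefficients \eqref{eq:coeff}, expresses the symmetry of \eqref{eq:green}. Derivatives of $\phi$ and $\ell$ are evaluated along the reference extremal.

\begin{theorem}\label{thm:qoi}
Let the hypotheses of Theorem~\ref{thm:main} hold, and let $\phi,\ell$ satisfy the conditions that Assumption~\ref{as:smooth} places on $\varphi,l$. Set
\[
\be:=\nabla_y\ell+\gbar_y^T\nabla_g\ell,\qquad
\widetilde\bv:=\Big(0,\ 0,\ \be^x,\ \nabla_x\phi,\ \be^u,\ \nabla_p\phi+\int_I\be^p\,dt\Big),
\]
and let $\widetilde\bz=(\widetilde\by,\widetilde\blambda)\in\cZ$ solve $\cL\widetilde\bz=-\widetilde\bv$. Then $\widetilde q$ is $C^1$ on $\cN(\gbar)$, and
\[
\widetilde q_\bg(\gbar)\delta\bg=\int_I\Big[\big(\BS^T\widetilde\by+\bff_g^T\widetilde\blambda+\nabla_g\ell\big)^T\delta\bg+\bd^T\delta\bg_y\,\widetilde\by\Big]\,dt.
\]
\end{theorem}

\begin{proof}
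The integrand of $q$ is $\BE\big((\by,\BE(\by,\bg)),\ell\big)$. By Lemma~\ref{lem:eval} and Theorem~\ref{thm:main}, $\widetilde q$ is $C^1$ and
$\widetilde q_\bg(\gbar)\delta\bg=\langle\widetilde\bv,\delta\bz\rangle+\int_I\nabla_g\ell^T\delta\bg\,dt$. The right side of \eqref{eq:green} is symmetric in $\bz_1,\bz_2$, so
\[
\langle\widetilde\bv,\delta\bz\rangle
=-\langle\cL\widetilde\bz,\delta\bz\rangle
=-\langle\cL\delta\bz,\widetilde\bz\rangle
=\langle\bv(\delta\bg),\widetilde\bz\rangle
=\int_I\big(\widetilde\blambda^T\bff_g\delta\bg+\bc^T\widetilde\by\big)\,dt.
\]
Inserting the definition of $\bc$ gives the formula.
\end{proof}

\section{An Example for the Corrected Coefficients}\label{sec:example}

This section is not used in the proofs. It shows that neither of the two omitted terms in Remark~\ref{rk:coeff} can be dropped. Let all variables be scalar, and take
\[
I=(0,1),\qquad x_0=0,\qquad\bff=0,\qquad\varphi=0,\qquad l(t,y,g)=g-\cos u-\cos p.
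\]
Let $\gbar=\alpha\cos u$ and $\delta\bg=\sin u$. For $\bg=\gbar+\varepsilon\,\delta\bg$, the equation $\bpsi(\bz,\bg)=0$ reads
\begin{equation}\label{eq:example}
\bx=\blambda=0,\qquad\sin\bp=0,\qquad(1-\alpha)\sin\bu+\varepsilon\cos\bu=0.
\end{equation}
Thus $\zbar=0$ is an extremal for $\varepsilon=0$. For every $\alpha$, the formulas \cite[(2.14)]{CH25a} give the Hessian $\operatorname{diag}(0,1,1)$ and the value $0$ for $\bd$. The linearized dynamics force $\delta\bx=0$, so all hypotheses of \cite[Thm.~2.17]{CH25a} hold as printed. In contrast, \eqref{eq:coeff} gives $\BM=\operatorname{diag}(0,1-\alpha,1)$ and $\bd=1$.

For $\alpha=0$, the solution of \eqref{eq:example} near zero has $\bu=-\arctan\varepsilon$. Its derivative is $\delta\bu=-1$, in agreement with \eqref{eq:sens}. The printed sensitivity system gives $\delta\bu=0$.

For $\alpha=1$ and $\varepsilon\ne0$, \eqref{eq:example} requires $\cos\bu=0$. There is then no extremal with $\|\bu\|_\infty<\pi/2$, so even the existence assertion fails under the printed second-order condition. Assumption~\ref{as:SSOC} excludes this case, since $\BM^{uu}=0$.

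\section{Conclusions}

With its coefficients corrected, the sensitivity theorem of \cite{CH25a} follows from the factorization \eqref{eq:factor}, the identity \eqref{eq:green}, and a count of $2n_x+n_p$ boundary conditions. The second-order condition is needed only in the form of Assumption~\ref{as:SSOC}, and the solvability of the LQOCP comes out as a consequence. Like the original theorem, Theorem~\ref{thm:main} is a local statement about solutions of the optimality system of \eqref{eq:OCP}, and it does not cover inequality constraints.

\end{document}
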